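\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\e}{\! : \!}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\R}{\mathcal{R}}

\title{Monotone Feedback Centralities: A Conservation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In PageRank, a node without its own weight never passes on more importance than it receives.
Axiomatizations of PageRank obtain this property from axioms that prescribe how centralities are added and divided.
We show that such a conservation law holds without these axioms.
Consider any anonymous, local, monotone, positive and scale-invariant edge centrality that is defined on all graphs and satisfies Edge Swap and Baseline.
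We prove that there is a single exponent $p \in (0,\infty]$ such that no zero-weight node of any graph increases the $\ell_p$ norm of centralities.
An analogous law holds for node centralities.
For every continuous, strictly increasing and homogeneous recursion, we then find the exact threshold below which its decay factor works on all graphs.
Finally, among such recursions that treat a node weight as one more input and work for all decay factors below one, the maximal ones are exactly Edge PageRank and its power transforms.
\end{abstract}

\section{Introduction}

Feedback centralities evaluate an element of a network through the importance of the elements that point to it.
The idea leaves a lot of freedom: incoming importance can be summed, averaged or combined nonlinearly, and then copied to the outgoing edges or shared among them.
The two best known recursions with a decay factor behave very differently.
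Katz centrality~\cite{Katz} copies importance, and for every positive decay factor it diverges on some graph.
PageRank~\cite{Page} shares importance, and every decay factor below one works on every graph.

The axiomatic approach aims to explain such design choices.
W\k{a}s and Skibski~\cite{WS-pagerank,WS-feedback} characterized PageRank and three other linear feedback centralities.
Kucharczuk, W\k{a}s and Skibski~\cite{KWS} characterized Edge PageRank.
Each of these results uses an axiom under which centralities add up when nodes are merged.
For PageRank, a further axiom yields the division by the out-degree.
Thus, they leave open what the feedback principle implies on its own.
Is PageRank one of many unrelated recursions that happen to work on all graphs, or does it have a special place among them?

The edge setting makes this question precise.
The axiom \emph{Edge Swap} from~\cite{KWS} says that two equally central edges can exchange their ends with no effect on any centrality.
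It expresses the feedback principle and involves no arithmetic.
We keep Edge Swap, drop the axioms responsible for addition and division, and study all measures that remain.

Our main result is a conservation law.
Suppose that a measure defined on all graphs satisfies Edge Swap and the normalization Baseline, and that it is anonymous, local, monotone, positive and scale-invariant.
Then there is one exponent $p \in (0,\infty]$ such that, at every zero-weight node of every graph, the $\ell_p$ norm of the outgoing centralities is at most that of the incoming ones (Theorem~\ref{thm:main}).
So, for finite $p$, the $p$-th power of the measure passes through these nodes as PageRank does, except that the fraction lost may vary from node to node.
We also prove a version without scale invariance (Theorem~\ref{thm:general}) and one for node centralities (Theorem~\ref{thm:nodes}).

The law has a converse.
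For every continuous, strictly increasing and homogeneous recursion, the decay factors that work on all graphs are determined, up to one boundary value, by its least $\ell_p$ gain (Theorem~\ref{thm:threshold}).
This leads to a characterization of Edge PageRank that does not assume linearity.
Consider those of the above recursions that treat a node weight as one more input and work for all decay factors below one.
Each is dominated by a power transform of Edge PageRank, and these transforms are exactly the maximal ones (Theorem~\ref{thm:pagerank}).

The difficulty lies in the quantifiers.
A recursion is an arbitrary family of nonlinear functions, one for each pair of degrees, and one exponent has to serve all of them on all inputs.
If no exponent does, each may fail at a different kind of node.
We show that copies of these nodes can then be wired into one finite graph that sustains positive centralities without any weight, which the axioms forbid.

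\section{Preliminaries}

We use the model of~\cite{KWS}.
A \emph{graph} $G=(V,E,\phi,b)$ consists of finite sets of nodes and edges, an incidence function $\phi : E \to V \times V$, and node weights $b : V \to \Rp$.
Parallel edges and self-loops are allowed.
We write $e \e (u,v)$ if $\phi(e)=(u,v)$, and call $u$ the \emph{start} and $v$ the \emph{end} of $e$.
Node $v$ has incoming edges $E^-_v$ and outgoing edges $E^+_v$; their numbers are $\deg^-_v$ and $\deg^+_v$.
A \emph{sink} is a node without outgoing edges.
A node is a \emph{successor} of $u$ if it can be reached from $u$ by a non-empty path.
Edge $e \e (u,v)$ is a \emph{source edge} if $\deg^-_u=0$ and $\deg^+_u=1$.
It is \emph{isolated} if, in addition, no other edge is incident to $v$.
The disjoint union of two graphs is $G+G'$, and $G^{\beta}$ is $G$ with every weight set to $\beta$.

All multisets are finite and consist of non-negative reals, and their unions add multiplicities.
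We let $\|X\|_p=(\sum_{x \in X}x^p)^{1/p}$ for $p \in (0,\infty)$ and $\|X\|_\infty=\max X$, with value $0$ for $X=\emptyset$.
We say ``norm'' also when $p<1$.
For $x \in \Rp^E$, the multisets of values of $x$ on $E^-_v$ and $E^+_v$ are denoted by $x^-_v$ and $x^+_v$.
Vectors and functions are compared pointwise.

Our main proofs use three classical theorems.
Every sublinear functional on a real vector space dominates a linear one (Hahn--Banach).
Every non-decreasing self-map of a box $[z,y] \subseteq \mathbb{R}^n$ has a fixed point (Knaster--Tarski).
Every continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point (Schauder--Tychonoff).

\subsection{Rules and Edge PageRank}

An \emph{edge centrality measure} $F$ assigns to \emph{every} graph $G$ a vector $F(G) \in \Rp^E$.
The multisets of centralities on $E^-_v$ and $E^+_v$ are denoted by $F^-_v(G)$ and $F^+_v(G)$.

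A \emph{rule} is a function $f(X,\beta,k) \in \Rp$ of a multiset $X$, a number $\beta \ge 0$ and an integer $k \ge 1$, such that $f(\emptyset,\beta,1)=\beta$.
On a graph $G$, it induces the map
\[
    T^f_G(x)_e = f\big(x^-_v,\, b(v),\, \deg^+_v\big) \quad \mbox{for } e \e (v,w) \in E.
\]
A vector $x \in \Rp^E$ is a \emph{solution} of $f$ on $G$ if $x=T^f_G(x)$, and a \emph{subsolution} if $x \le T^f_G(x)$.
Rule $f$ \emph{defines} measure $F$ if $F(G)$ is the only solution of $f$ on $G$ for every graph $G$.

A rule is \emph{monotone} if it is non-decreasing in $\beta$ and in each element of $X$.
It is \emph{homogeneous} if $f(\lambda X,\lambda\beta,k)=\lambda f(X,\beta,k)$ for all $\lambda>0$.
It is \emph{regular} if it is homogeneous and, for all fixed $|X|$ and $k$, continuous and strictly increasing in $\beta$ and in each element of $X$.
None of these conditions relates different degrees to each other.
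For a \emph{decay factor} $a>0$, we let
\[
    f_a(X,\beta,k)=f(aX,\beta,k).
\]

For $p \in (0,\infty)$, consider the regular rule
\[
    \pi^p(X,\beta,k)=\Big(\frac{1}{k}\Big(\sum_{x \in X}x^p+\beta^p\Big)\Big)^{1/p}.
\]
\emph{Edge PageRank} $PR^a$ with decay factor $a \in (0,1)$ is the measure defined by $\pi^1_a$~\cite{KWS}.
Taking $p$-th powers shows that $\pi^p_a$ defines its \emph{power transform}
\[
    PR^{a,p}_e(V,E,\phi,b)=\big(PR^{a^p}_e(V,E,\phi,b^p)\big)^{1/p}.
\]
On graphs with uniform weights, $PR^{a,p}$ ranks edges exactly as Edge PageRank with decay factor $a^p$ does.

\section{Axioms}

We consider the following axioms.
In each of them, $G=(V,E,\phi,b)$ is an arbitrary graph.

\begin{itemize}
    \item \textbf{Anonymity:} Renaming nodes and edges does not change the centralities.
    \item \textbf{Locality:} $F_e(G+G')=F_e(G)$ for every $e \in E$ and every $G'$ disjoint from $G$.
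    \item \textbf{Edge Swap:} If edges $e_1 \e (u_1,v_1)$ and $e_2 \e (u_2,v_2)$ satisfy $F_{e_1}(G)=F_{e_2}(G)$, then changing them to $e_1 \e (u_1,v_2)$ and $e_2 \e (u_2,v_1)$ does not change the centrality of any edge.
    \item \textbf{Baseline:} $F_e(G)=b(u)$ for every isolated edge $e \e (u,v)$.
    \item \textbf{Monotonicity:} If $b \le b'$, then $F(G) \le F(V,E,\phi,b')$.
    \item \textbf{Positivity:} $F_e(G)>0$ if the start of $e$ has a positive weight or is a successor of a node with a positive weight.
    \item \textbf{Scale Invariance:} $F(V,E,\phi,\lambda b)=\lambda F(G)$ for every $\lambda>0$.
\end{itemize}

These axioms imply a conservation law.

\begin{theorem}\label{thm:main}
If edge centrality measure $F$ satisfies all seven axioms, then there exists $p \in (0,\infty]$ such that
\begin{equation}\label{eq:law}
    \|F^+_v(G)\|_p \le \|F^-_v(G)\|_p
\end{equation}
for every graph $G$ and every node $v$ with $b(v)=0$.
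\end{theorem}

Edge Swap and Baseline are taken from~\cite{KWS}, and Locality follows from Node Deletion and Edge Deletion used there.
The last three axioms say that weight never harms, that it has some effect wherever it can reach, and that its unit is irrelevant.
We do not use Edge Multiplication and Node Redirect, the two axioms of~\cite{KWS} that multiply and add centralities.

We will see that all outgoing edges of a node are equally central.
Hence, for finite $p$, Inequality~\eqref{eq:law} means that every outgoing edge $e$ of $v$ satisfies
\[
    F_e(G)^p=\frac{a_v}{\deg^+_v}\sum_{e' \in E^-_v}F_{e'}(G)^p \quad \mbox{for some } a_v=a_v(G) \in [0,1].
\]
This is the PageRank equation with a variable decay factor.
Summing it over a set of zero-weight nodes, such as a link farm, shows that the total of $F^p$ leaving the set is at most the total entering it.
A node with a positive weight can create centrality, as Baseline shows, so such nodes have to be excluded from~\eqref{eq:law}.
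Theorem~\ref{thm:pagerank} below covers them under an assumption on how weights enter the recursion.

Scale Invariance is responsible only for the form of the conserved quantity.
To show this, we replace the last two axioms with the following one.
\begin{itemize}
    \item \textbf{Full Range:} $F(G^0)=0$, and $F_e(G^\beta) \to \infty$ as $\beta \to \infty$ for every $e \in E$.
\end{itemize}
It is implied by Positivity and Scale Invariance.

\begin{theorem}\label{thm:general}
If $F$ satisfies Anonymity, Locality, Edge Swap, Baseline, Monotonicity and Full Range, then for every $t>0$ there is a non-decreasing function $\mu : \Rp \to [0,\infty]$ with $\mu(0)=0$ and $\mu(t)=1$ such that
\[
    \sum_{e \in E^+_v}\mu(F_e(G)) \le \sum_{e \in E^-_v}\mu(F_e(G))
\]
for every graph $G$ and every node $v$ with $b(v)=0$.
\end{theorem}

The first four axioms hold exactly for the measures defined by a rule (Proposition~\ref{prop:rule}).
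It remains to ask which rules define a measure.
Let the \emph{$\ell_p$ gain} and the \emph{gain} of a regular rule $f$ be
\[
    \gamma_p(f)=\sup_{k \ge 1,\ \|X\|_p>0}\frac{k^{1/p}f(X,0,k)}{\|X\|_p}
    \quad \mbox{and} \quad
    \gamma(f)=\inf_{p \in (0,\infty]}\gamma_p(f),
\]
where $1/\infty=0$.
Both may be infinite.

\begin{theorem}\label{thm:threshold}
Let $f$ be a regular rule and let $a>0$.
\begin{itemize}
    \item[(a)] If $a\gamma(f)<1$, then $f_a$ defines a measure that satisfies all seven axioms.
    \item[(b)] If $a\gamma(f)>1$, then $f_a$ has no solution on some graph with unit weights and without parallel edges or self-loops.
\end{itemize}
\end{theorem}

Thus, apart from the value $a=1/\gamma(f)$, an $\ell_p$ estimate at a single node is the only possible reason for a regular rule to work on all graphs.

Now we can locate Edge PageRank among all rules.
Call a rule \emph{admissible} if it is regular and has two further properties of the PageRank rule $\pi^1$.
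First, a node weight acts as one more input:
\begin{equation}\label{eq:transfer}
    f(X,\beta,k)=f(X \cup \{\beta\},0,k) \quad \mbox{for all } X,\beta,k.
\end{equation}
Second, $f_a$ has a solution on every graph for every $a \in (0,1)$.

\begin{theorem}\label{thm:pagerank}
A regular rule $f$ that satisfies~\eqref{eq:transfer} is admissible if and only if $f \le \pi^p$ for some $p \in (0,\infty)$.
In this case, for every $a \in (0,1)$, rule $f_a$ defines a measure that is at most $PR^{a,p}$ on every edge of every graph.
Moreover, for an admissible rule $f$ the following are equivalent:
\begin{itemize}
    \item[(i)] $f=\pi^p$ for some $p \in (0,\infty)$;
    \item[(ii)] there is no admissible rule $g \neq f$ with $f \le g$;
    \item[(iii)] for $a=1$, rule $f_a$ has no solution on any strongly connected graph with unit weights and at least one edge.
\end{itemize}
\end{theorem}

Edge PageRank itself is singled out among these rules by one number: $f(\emptyset,1,2)=1/2$.
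The next example shows how the conservation law can guide the choice of a measure.

\begin{example}
In~\cite{KWS}, Edge PageRank is rejected as a measure of the role of flights in spreading a virus, because it satisfies Edge Multiplication.
One may hope that a nonlinear recursion does better.
Let weights model local outbreaks, and consider an airport with none.
Two requirements are natural.
First, one risky arrival should keep the risk of each departure above some positive level, however many departures there are.
Second, sufficiently many equally risky arrivals should make a departure riskier than each of them.
The first requirement contradicts~\eqref{eq:law} for every finite $p$, and the second for $p=\infty$.
Hence, no measure that satisfies our seven axioms meets both.
\end{example}

\section{Proof of Conservation}

In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:general}.
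The proof has three steps:
\begin{itemize}
    \item We show that the measure is defined by a rule (Proposition~\ref{prop:rule}).
    \item We view a zero-weight node as a device that converts its incoming values into outgoing ones, and show that no finite collection of such devices can supply its own input (Lemmas~\ref{lem:wiring} and~\ref{lem:nosub}).
    \item We deduce by duality that some quantity is never increased (Lemma~\ref{lem:potential}), and that under scale invariance it can be taken to be an $\ell_p$ norm (Lemma~\ref{lem:power}).
\end{itemize}

The first step uses swaps with isolated edges, an idea from the proof of Lemma~8 in~\cite{KWS}.
We apply it in both directions, which also gives uniqueness of solutions.

\begin{proposition}\label{prop:rule}
An edge centrality measure satisfies Anonymity, Locality, Edge Swap and Baseline if and only if it is defined by a rule.
Under Monotonicity this rule is monotone, under Scale Invariance it is homogeneous, and under Positivity it satisfies $f(\{1\},0,2)>0$.
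\end{proposition}
\begin{proof}
Suppose that $f$ defines $F$.
The equations $x=T^f_G(x)$ do not depend on names and split over disjoint unions, which gives Anonymity and Locality.
Baseline follows from $f(\emptyset,\beta,1)=\beta$.
Swapping the ends of two edges with equal values changes no multiset $x^-_v$ and no out-degree.
So a solution remains a solution, which gives Edge Swap.

Now suppose that $F$ satisfies the four axioms.
To \emph{cut} an edge $e \e (u,v)$ of a graph $G$ \emph{at level} $y$, we add an isolated edge $e' \e (s,s')$ with $b(s)=y$ and $b(s')=0$, and swap the ends of $e$ and $e'$.
Afterwards, we have $e \e (u,s')$ and $e' \e (s,v)$.
Locality, Baseline and Edge Swap give two facts:
\begin{itemize}
    \item[(1)] If $y=F_e(G)$, then the cut preserves the centralities of all edges of $G$.
    \item[(2)] If $e$ and $e'$ are equally central after the cut, then undoing the cut preserves the centralities of all edges of $G$.
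\end{itemize}
A source edge becomes isolated when it is cut.
So, by (1) and Baseline, the centrality of every source edge equals the weight of its start.

The \emph{star} $S(X,\beta,k)$ has a center of weight $\beta$ with $k$ edges to distinct zero-weight sinks.
For each element $y$ of $X$, it also has a source edge from a separate node of weight $y$ to the center.
For $k \ge 1$, the outgoing edges of the center are equally central by Anonymity.
Let $f(X,\beta,k)$ be their centrality.
By Baseline, $f$ is a rule, and the last sentence of the proposition is immediate from this definition.

Take a graph $G$ and any $x \in \Rp^E$, and let $G[x]$ be obtained by cutting every edge $e \in E$ at level $x_e$.
This graph is the disjoint union of the stars $S(x^-_v,b(v),\deg^+_v)$ over $v \in V$.
Hence, for every $e \in E$,
\[
    F_{e}(G[x])=T^f_G(x)_e \quad \mbox{and} \quad F_{e'}(G[x])=x_e.
\]
If $x=F(G)$, then applying (1) to one cut after another gives $F_e(G[x])=x_e$, so $x$ is a solution.
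Conversely, if $x$ is a solution, then $e$ and $e'$ are equally central in $G[x]$ for every $e \in E$.
Undoing the cuts one by one and applying (2) gives $F(G)=x$.
\end{proof}

A \emph{conversion} is a pair $(A,B)$ of multisets, called its \emph{input} and \emph{output}.
For a rule $f$, let $\R_f$ be the set of all conversions $(X,B)$ in which $B$ consists of $k$ copies of $f(X,0,k)$ for some $k \ge 1$.

An \emph{amplifier} in a set $\R$ of conversions is a finite list $(A_1,B_1),\dots,(A_n,B_n)$ of its members, with repetitions allowed, that has two properties.
First, $\bigcup_i B_i$ contains a positive number.
Second, to each positive element of $\bigcup_i A_i$ we can assign its own element of $\bigcup_i B_i$ that is at least as large.
Every amplifier can be built as a graph.

\begin{lemma}\label{lem:wiring}
If $f$ is a monotone rule and $\R_f$ has an amplifier, then $f$ has a non-zero subsolution on some graph with zero weights.
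\end{lemma}
\begin{proof}
For each conversion $(A_i,B_i)$ of the amplifier, create a node $v_i$ with one outgoing edge for every element of $B_i$.
Let the value of $z$ on this edge be that element.
If the element is assigned to an element of $A_j$, let the edge end at $v_j$.
Otherwise, let it end at a new sink.
For every zero in $A_j$, add a source edge from a new node to $v_j$, and let $z$ be zero on it.
Set all weights to zero.

Node $v_j$ has out-degree $|B_j|$, and $z^-_{v_j}$ arises from $A_j$ by weakly increasing its elements.
So every outgoing edge $e$ of $v_j$ satisfies $z_e=f(A_j,0,|B_j|) \le f(z^-_{v_j},0,|B_j|)$.
On all other edges $z$ is zero.
Thus, $z$ is a subsolution, and it is non-zero by the first property of an amplifier.
\end{proof}

The axioms exclude such graphs.

\begin{lemma}\label{lem:nosub}
If a monotone rule $f$ defines a measure $F$ that satisfies Full Range, then $f$ has no non-zero subsolution on a graph with zero weights.
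Consequently, $\R_f$ has no amplifier.
\end{lemma}
\begin{proof}
Let $z$ be a subsolution on a graph $H$ with zero weights.
By Full Range, there is $\beta$ such that $y=F(H^\beta) \ge z$.
By monotonicity, $T^f_H(y) \le T^f_{H^\beta}(y)=y$.
Hence, $T^f_H$ maps the box $[z,y]$ into itself, and by the Knaster--Tarski theorem it has a fixed point there.
The only solution on $H$ is $F(H)=0$, so $z=0$.
The second claim follows from Lemma~\ref{lem:wiring}.
\end{proof}

The next two lemmas concern arbitrary sets of conversions.
For a function $\mu$ and a multiset $A$, write $\mu(A)=\sum_{x \in A}\mu(x)$.
A \emph{potential} for $\R$ is a non-decreasing function $\mu : \Rp \to [0,\infty]$ such that $\mu(0)=0$ and $\mu(B) \le \mu(A)$ for all $(A,B) \in \R$.
The first lemma is a version of Tarski's alternative between paradoxical decompositions and invariant measures~\cite{Tarski}.

\begin{lemma}\label{lem:potential}
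If $\R$ has no amplifier, then for every $t>0$ it has a potential with $\mu(t)=1$.
\end{lemma}
\begin{proof}
Consider the real vector space with a basis of formal symbols $[x]$, $x>0$.
Put $[0]=0$ and $[A]=\sum_{x \in A}[x]$.
Let $C$ be the cone of finite non-negative combinations of the vectors
\[
    [A]-[B] \ \mbox{ for } (A,B) \in \R
    \qquad \mbox{and} \qquad
    [y]-[x] \ \mbox{ for } y \ge x \ge 0.
\]
In particular, $[y] \in C$ for all $y \ge 0$.

We claim that $-[t] \notin C$.
Otherwise, $-[t]$ is a non-negative combination of finitely many generators.
Their coordinates are integers, so the coefficients can be chosen rational.
Clearing denominators, we get an integer $N \ge 1$, a list of conversions with total input $A$ and total output $B$, and pairs $y_j \ge x_j$ such that
\[
    [B]-[A]=N[t]+\sum_j \big([y_j]-[x_j]\big).
\]
For $s>0$, apply the linear functional that maps $[x]$ to $1$ if $x \ge s$ and to $0$ otherwise.
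It shows that $B$ has at least as many elements in $[s,\infty)$ as $A$, and strictly more when $s=t$.
So $B$ contains a positive number.
Also, whenever the $i$-th largest element of $A$ is positive, the $i$-th largest element of $B$ exists and is at least as large.
Thus, the list is an amplifier, a contradiction.

Let $I$ be the set of all $x \ge 0$ such that $N[t]-[x] \in C$ for some $N \ge 0$.
It contains $t$, and with every number it contains all smaller ones.
Let $W$ be the span of $\{[x] : x \in I\}$.
For every $w \in W$ there is $N$ such that both $N[t]-w$ and $N[t]+w$ lie in $C$.
Define
\[
    q(w)=\inf\{c \in \mathbb{R} : c[t]-w \in C\}.
\]
If $c[t]-w \in C$, then $(c+N)[t] \in C$, so $c \ge -N$ by the claim.
Hence, $q$ is finite on $W$.
The claim also gives $q(c[t])=c$ for every real $c$, and $q$ is sublinear because $C$ is a convex cone.
By the Hahn--Banach theorem, there is a linear functional $\ell \le q$ on $W$.
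It satisfies $\ell([t])=1$.
It is non-negative on $C \cap W$, since $q(-w) \le 0$ for $w \in C \cap W$.

Put $\mu(x)=\ell([x])$ for $x \in I$, and $\mu(x)=\infty$ otherwise.
Then $\mu$ is non-decreasing, $\mu(0)=0$ and $\mu(t)=1$.
Take $(A,B) \in \R$.
If some element of $A$ lies outside $I$, then $\mu(A)=\infty$ and there is nothing to prove.
Otherwise, $N[t]-[A] \in C$ for some $N$, and for every $y \in B$ we have
\[
    N[t]-[y]=(N[t]-[A])+([A]-[B])+([B]-[y]) \in C.
\]
So all elements of $B$ lie in $I$, and $\mu(A)-\mu(B)=\ell([A]-[B]) \ge 0$.
\end{proof}

We now use the symmetry under scaling to turn a potential into a power function.

\begin{lemma}\label{lem:power}
Assume that $\R$ has no amplifier, contains a conversion $(\{1\},\{y,y\})$ with $y>0$, and contains $(\lambda A,\lambda B)$ for all $(A,B) \in \R$ and $\lambda>0$.
Then there exists $p \in (0,\infty]$ such that $\|B\|_p \le \|A\|_p$ for all $(A,B) \in \R$.
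\end{lemma}
\begin{proof}
If $p=\infty$ works, we are done.
So fix $(A_0,B_0) \in \R$ with $\|B_0\|_\infty>\|A_0\|_\infty$.
We have $\|A_0\|_\infty>0$, as otherwise this conversion alone would be an amplifier.
Let $r=\|B_0\|_\infty/\|A_0\|_\infty>1$ and $m=|A_0|$.
Scaling this conversion so that its largest input is $x$, we see that every potential satisfies
\begin{equation}\label{eq:growth}
    \mu(rx) \le m\,\mu(x) \quad \mbox{for all } x>0.
\end{equation}

Let $K$ be the set of potentials with $\mu(1)=1$.
It is non-empty by Lemma~\ref{lem:potential}.
By~\eqref{eq:growth}, every $\mu \in K$ satisfies $\mu(x) \le m^j$ whenever $j$ is a non-negative integer and $x \le r^j$.
So $K$ is a closed convex subset of a product of bounded closed intervals, and hence it is compact in the topology of pointwise convergence.
Consider the map that sends $\mu$ to the function $x \mapsto \mu(2x)/\mu(2)$.
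It is continuous on $K$, since $\mu(2) \ge 1$.
It maps $K$ into $K$, since $\R$ is closed under scaling.
By the Schauder--Tychonoff theorem, it has a fixed point $\mu$.
For $p=\log_2\mu(2) \in [0,\infty)$, we get $\mu(2x)=2^p\mu(x)$ for all $x$.

Therefore, the function $h(s)=2^{-ps}\mu(2^s)$ has period $1$.
It is measurable, and on $[0,1]$ it lies between $2^{-p}$ and $2^p$.
So $c=\int_0^1 h(s)\,ds$ is positive and finite.
For every $x>0$,
\[
    \int_0^1 2^{-ps}\mu(2^s x)\,ds = x^p\int_0^1 h(s+\log_2 x)\,ds = c\,x^p.
\]
Take $(A,B) \in \R$.
We multiply the inequality $\mu(2^sB) \le \mu(2^sA)$ by $2^{-ps}$ and integrate over $s \in [0,1]$.
This gives
\[
    \sum_{x \in B,\ x>0}x^p \ \le \sum_{x \in A,\ x>0}x^p.
\]
For the conversion $(\{1\},\{y,y\})$, this reads $2y^p \le 1$.
Hence, $p>0$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
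In both theorems, $F$ satisfies Full Range and, by Proposition~\ref{prop:rule}, is defined by a monotone rule $f$.
By Lemma~\ref{lem:nosub}, $\R_f$ has no amplifier.
Both claims are trivial for sinks.
For any other zero-weight node $v$, the pair $(F^-_v(G),F^+_v(G))$ belongs to $\R_f$.
So Theorem~\ref{thm:general} follows from Lemma~\ref{lem:potential}.
In Theorem~\ref{thm:main}, rule $f$ is also homogeneous and $f(\{1\},0,2)>0$, so Lemma~\ref{lem:power} applies.
\end{proof}

\section{Proof of Uniqueness}

In this section, we prove Theorem~\ref{thm:threshold} and use it to identify the maximal admissible rules.
We begin with a criterion for a single graph.
Its proof follows standard arguments of nonlinear Perron--Frobenius theory~\cite{LN}.

\begin{lemma}\label{lem:exist}
Let $f$ be a regular rule that has no non-zero subsolution on $G^0$.
Then $f$ has exactly one solution on $G$.
This solution dominates every subsolution on $G$, and it is positive on all edges listed in Positivity.
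\end{lemma}
\begin{proof}
Write $T=T^f_G$.
The set of subsolutions on $G$ contains $0$, and we claim that it is bounded.
Suppose that $z^n$ are subsolutions with $\|z^n\|_1 \to \infty$.
By homogeneity, $z^n/\|z^n\|_1$ is a subsolution for the weights $b/\|z^n\|_1$.
By continuity, a limit point of these vectors is a non-zero subsolution on $G^0$, a contradiction.

Let $x$ be the coordinatewise supremum of all subsolutions.
Each subsolution $z$ satisfies $z \le T(z) \le T(x)$, so $x \le T(x)$.
Then $T(x)$ is a subsolution as well, so $T(x) \le x$.
Thus, $x$ is a solution that dominates every subsolution.

Let $U$ be the set of edges listed in Positivity.
A regular rule is positive as soon as $\beta$ or some element of $X$ is positive.
So every solution is positive on $U$.
The start of an edge outside $U$ has weight zero and no incoming edge in $U$.
Hence, replacing $x$ by zero on $U$ gives a subsolution on $G^0$, and so $x$ vanishes outside $U$.

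Suppose that $y \neq x$ is another solution.
Then $y \le x$, so $\lambda=\max_{e \in U}x_e/y_e>1$ and $x \le \lambda y$.
If $e \e (v,w) \in U$ attains this maximum, then
\[
    f(x^-_v,b(v),\deg^+_v)=x_e=\lambda y_e=f(\lambda y^-_v,\lambda b(v),\deg^+_v).
\]
Since $f$ is strictly increasing, $b(v)=0$ and $x_{e'}=\lambda y_{e'}$ for all $e' \in E^-_v$.
Now take a path to $v$ from a node with a positive weight.
All its edges lie in $U$.
Repeating the argument backwards along the path shows that its first node has weight zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (a), choose $p$ with $a\gamma_p(f)<1$.
Let $z$ be a subsolution of $f_a$ on a graph with zero weights.
At every node, $\|z^+_v\|_p \le a\gamma_p(f)\|z^-_v\|_p$.
Every edge has exactly one start and one end, so $\|z\|_p \le a\gamma_p(f)\|z\|_p$, and $z=0$.
By Lemma~\ref{lem:exist}, $f_a$ defines a measure $F$ that satisfies Positivity.
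The first four axioms follow from Proposition~\ref{prop:rule}.
Scale Invariance follows from homogeneity and uniqueness.
Monotonicity holds because $F(G)$ is a subsolution for any larger weights.

For (b), choose $a' \in (0,a)$ with $a'\gamma(f)>1$.
If $\R_{f_{a'}}$ had no amplifier, Lemma~\ref{lem:power} would give $a'\gamma_p(f) \le 1$ for some $p$.
So it has one, and by Lemma~\ref{lem:wiring}, rule $f_{a'}$ has a non-zero subsolution $z$ on a graph $H$ with zero weights.

We may assume that $H$ has no parallel edges or self-loops.
Indeed, number its edges $1,\dots,n$ and replace every node $v$ by nodes $(v,i)$, $i \in \mathbb{Z}_{n+1}$.
Replace the $j$-th edge, say from $u$ to $v$, by edges from $(u,i)$ to $(v,i+j)$ for all $i$, with the same value of $z$.
This preserves out-degrees and the multisets of incoming values.

Suppose that $f_a$ has a solution $y$ on $H^1$.
All its entries are positive, so there is a largest $s>0$ with $sz \le y$.
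But then
\[
    y=T^{f_a}_{H^1}(y) \ge T^{f_a}_{H}(sz)=\frac{a}{a'}\,s\,T^{f_{a'}}_{H}(z) \ge \frac{a}{a'}\,s\,z,
\]
which contradicts the choice of $s$.
\end{proof}

We can now prove the characterization of Edge PageRank.

\begin{proof}[Proof of Theorem~\ref{thm:pagerank}]
Let $f$ be regular and satisfy~\eqref{eq:transfer}.
By Theorem~\ref{thm:threshold}, $f$ is admissible if and only if $\gamma(f) \le 1$.
As a function of $\theta=1/p \in [0,\infty)$, the quantity $\gamma_p(f)$ is a supremum of continuous functions, so it is lower semicontinuous.
It is at least $2^{\theta}f(\{1\},0,2)$, which tends to infinity with $\theta$.
Hence, its infimum is attained, and $f$ is admissible if and only if $\gamma_p(f) \le 1$ for some $p$.
This cannot hold for $p=\infty$, since
\[
    f(\{1,1\},0,1)=f(\{1\},1,1)>f(\{1\},0,1)=f(\emptyset,1,1)=1.
\]
For finite $p$, Equation~\eqref{eq:transfer} shows that $\gamma_p(f) \le 1$ is equivalent to $f \le \pi^p$.
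This proves the first claim; in particular, each $\pi^p$ is admissible.
If $f \le \pi^p$ and $a<1$, then $f_a$ defines a measure by Theorem~\ref{thm:threshold}(a).
Its values form a subsolution of $\pi^p_a$.
Lemma~\ref{lem:exist} applies to $\pi^p_a$, as in the proof of Theorem~\ref{thm:threshold}(a), so they are at most $PR^{a,p}$.

Now let $f$ be admissible.
By the first claim, (ii) implies (i).
For the converse, let $\pi^p \le g$ with $g$ admissible.
Then $\pi^p \le g \le \pi^q$ for some finite $q$.
Evaluating at $(\{1\},0,2)$ and $(\{1,1\},0,1)$ gives $2^{-1/p} \le 2^{-1/q}$ and $2^{1/p} \le 2^{1/q}$.
So $p=q$ and $g=\pi^p$.

Next, (i) implies (iii).
A graph as in (iii) has no sinks, so a solution $x$ of $\pi^p$ on it would satisfy $\sum_e x_e^p=\sum_e x_e^p+|V|$.

Finally, assume that (i) fails, and choose $p$ with $f \le \pi^p$.
By~\eqref{eq:transfer}, we have $f(X,0,k)<\pi^p(X,0,k)$ for some non-empty $X$ and some $k$.
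By continuity and homogeneity, we can take $X=\{n_1^{1/p},\dots,n_m^{1/p}\}$ with positive integers $n_i$.
Let $N=\sum_i n_i$.
Define a strongly connected graph $H$ with zero weights on nodes $v,w,u_1,\dots,u_m$, and a positive vector $y$, as follows:
\begin{itemize}
    \item there are $k$ edges from $v$ to $w$, each with value $(N/k)^{1/p}$;
    \item for each $i$, there are $n_i$ edges from $w$ to $u_i$, each with value $1$;
    \item for each $i$, there is one edge from $u_i$ to $v$, with value $n_i^{1/p}$.
\end{itemize}
Then $y$ is a solution of $\pi^p$ on $H$.
So $T^f_H(y) \le y$, with strict inequality on the outgoing edges of $v$.

Suppose that $f$ has a non-zero subsolution $z$ on $H$.
After scaling, $z \le y$ with equality on some edge.
On every edge $e$ with $z_e=y_e$, we have
\[
    y_e=z_e \le T^f_H(z)_e \le T^f_H(y)_e \le y_e.
\]
Since $f$ is strictly increasing, $z$ and $y$ agree on all incoming edges of the start of $e$.
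By strong connectivity, $z=y$.
This contradicts the strict inequality at $v$.
Thus, by Lemma~\ref{lem:exist}, $f$ has a solution on $H^1$, and (iii) fails.
\end{proof}

\section{Comparison with Other Edge Centralities}

In this section, we apply our results to specific recursions and examine the role of the assumptions.

\emph{Degree normalizations} are the rules $f(X,\beta,k)=c(|X|,k)\sum_{x \in X}x+\beta$, where $c$ is an arbitrary positive function.
For $|X|=m \ge 1$, the supremum of $\|X\|_1/\|X\|_p$ equals $m^{1-1/p}$ if $p \ge 1$, and $1$ if $p \le 1$.
Hence, exponents below $1$ never help, and
\begin{equation}\label{eq:linear}
    \gamma(f)=\inf_{\theta \in [0,1]}\ \sup_{m,k \ge 1}\ c(m,k)\,k^{\theta}m^{1-\theta}.
\end{equation}
With unit weights, $f_a$ has a solution on $G$ exactly when the linear map $T^f_{G^0}$ has spectral radius below $1/a$.
So, by Theorem~\ref{thm:threshold}, the right-hand side of~\eqref{eq:linear} is the supremum of this spectral radius over all graphs.
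In particular, a normalization works for all $a<1$ if and only if $c(m,k) \le k^{-\theta}m^{\theta-1}$ for a single $\theta \in [0,1]$ and all $m,k \ge 1$.
The values $\theta=1$, $\theta=1/2$ and $\theta=0$ correspond to the PageRank normalization, the symmetric normalization and averaging.

\emph{Edge Katz centrality}~\cite{KWS} has $c=1$ and infinite gain.
The gain remains infinite for $c=k^{-\alpha}$ with any $\alpha<1$.
It is also infinite for $c=(1/k+1/m)/2$: letting $k \to \infty$ with $m=1$ forces $\theta=0$, and letting $m \to \infty$ with $k=1$ forces $\theta=1$.
Thus, the average of two rules that work for all $a<1$ may fail on some graph for every $a>0$.

\emph{Power aggregations} are the rules $\|X \cup \{\beta\}\|_q/k^{\alpha}$ with $q,\alpha \in (0,\infty)$.
Their $\ell_p$ gain is $1$ if $1/q \le 1/p \le \alpha$, and infinite otherwise.
So they are admissible if $\alpha q \ge 1$, and fail on some graph for every $a>0$ if $\alpha q<1$.

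\emph{The boundary value} $a=1/\gamma(f)$ cannot be decided from the gain.
Rule $\pi^1$ has gain $1$ and fails for $a=1$.
The normalization $c(m,k)=m/((m+1)k)$ also has gain $1$.
However, on each fixed graph with zero weights it shrinks the $\ell_1$ norm by a factor below $1$, so by Lemma~\ref{lem:exist} it works for $a=1$.

Finally, Theorem~\ref{thm:main} becomes false without any one of Edge Swap, Monotonicity and Positivity.
Each measure below satisfies the other six axioms and doubles the centrality at the zero-weight middle node of a two-edge path.
\begin{itemize}
    \item Without Edge Swap, let the centrality of $e \e (u,v)$ be $\sum_w 2^{dist(w,u)}b(w)$, where $w$ ranges over the nodes from which $u$ can be reached, including $u$.
    \item Without Monotonicity, let $f(X,\beta,k)=\beta$ for $\beta>0$.
    Let $f(X,0,k)$ be twice the least positive element of $X$, or $0$ if there is none.
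    In logarithmic scale, these are shortest-path equations with positive lengths, so the solution is unique.
    \item Without Positivity, let $f(\emptyset,\beta,1)=\beta$ and $f(\{x\},\beta,1)=2x$, and let $f$ be zero otherwise.
\end{itemize}

\section{Using Conversions for Node Centralities}

Edge and node axiomatizations do not in general translate into each other~\cite{KWS}.
Lemma~\ref{lem:power}, however, does not refer to graphs, and in this section we apply it to nodes.

A \emph{node centrality measure} assigns to every graph a vector $F(G) \in \Rp^V$.
We use four axioms of W\k{a}s and Skibski~\cite{WS-pagerank}.
\emph{Node Deletion} says that removing an isolated node preserves all other centralities.
\emph{Edge Deletion} says that removing an edge with start $u$ preserves the centralities of all nodes that are not successors of $u$.
\emph{Edge Swap} says that swapping the ends of two edges preserves all centralities if their starts have equal centralities and equal out-degrees.
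\emph{Baseline} says that the centrality of an isolated node is its weight.
Anonymity, Monotonicity and Scale Invariance are as before.
Positivity now requires positive centralities of the nodes with positive weights and of their successors.

\begin{theorem}\label{thm:nodes}
If node centrality measure $F$ satisfies these eight axioms, then at least one of the following holds.
\begin{itemize}
    \item[(a)] There exists $p \in (0,\infty)$ such that, for every graph $G$ and every node $v$ with $b(v)=0$,
    \[
        F_v(G)^p \le \sum_{e : (u,v) \in E^-_v}\frac{F_u(G)^p}{\deg^+_u}.
    \]
    \item[(b)] For every graph $G$ and every node $v$ with $b(v)=0$, we have $F_v(G) \le \max_{e : (u,v) \in E^-_v}F_u(G)$, where an empty maximum is $0$.
\end{itemize}
\end{theorem}
\begin{proof}
By the two deletion axioms, centralities in a disjoint union are those in its parts.
Together with Baseline, these axioms also show that the centrality of a node without incoming edges is its weight.

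Let $Y=\{(x_1,d_1),\dots,(x_m,d_m)\}$ be an unordered list of pairs, with $x_i \ge 0$ and integers $d_i \ge 1$.
Consider the graph with a center of weight $\beta$ and, for each $i$, a node of weight $x_i$ that has one edge to the center and $d_i-1$ edges to its own distinct zero-weight sinks.
Let $g(Y,\beta)$ be the centrality of the center.
By the deletion axioms, it does not change when we add edges from the center to new sinks.
Function $g$ is non-decreasing and homogeneous in $(x_1,\dots,x_m,\beta)$, and $g(\{(1,2)\},0)>0$.

For $x \in \Rp^V$, let $T_G(x)_v=g(Y_v,b(v))$, where $Y_v$ contains the pair $(x_u,\deg^+_u)$ for every edge $e \e (u,v)$.
We claim that $F(G)$ is the only fixed point of $T_G$.
Given $x$, for every edge $e \e (u,v)$ add a node $s_e$ of weight $x_u$ with $\deg^+_u$ edges to distinct new zero-weight sinks.
Then swap the end of one of these edges with the end of $e$.
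In the resulting graph, each $v \in V$ is the center of its own component.
So $v$ has centrality $T_G(x)_v$, while $s_e$ has centrality $x_u$.
If $x=F(G)$, then Edge Swap applies to each of the swaps in turn, which gives $T_G(x)=x$.
If $T_G(x)=x$, then it applies to each of the reverse swaps in turn, which gives $F(G)=x$.
This proves the claim.
As in Lemma~\ref{lem:nosub}, it follows that on a graph $H$ with zero weights, $0 \le z \le T_H(z)$ implies $z=0$.

For each $Y$, let $L=d_1 \cdots d_m$, with $L=1$ if $m=0$.
Define a conversion whose input has $L/d_i$ copies of $x_i$ for each $i$, and whose output has $L$ copies of $g(Y,0)$.
The set $\R$ of these conversions is closed under scaling.
The list $Y=\{(1,2)\}$ yields a conversion $(\{1\},\{y,y\})$ with $y>0$.

Suppose that $\R$ has an amplifier.
For each of its conversions, create $L$ nodes, one for each element of the output, and let $z$ equal $g(Y,0)$ on them.
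For each $i$, divide these nodes into $L/d_i$ groups of size $d_i$, one for each copy of $x_i$ in the input.
If $x_i>0$, take the node of the output element assigned to this copy.
If $x_i=0$, take a new node with $z=0$.
In both cases, add one edge from that node to each member of the group.
No output element is assigned twice, so that node has out-degree exactly $d_i$.
Thus, each of the $L$ nodes has, for each $i$, one incoming edge from a node with out-degree $d_i$ and value at least $x_i$, and no other incoming edges.
With zero weights, we obtain a graph $H$ with $0 \neq z \le T_H(z)$, a contradiction.

So Lemma~\ref{lem:power} applies to $\R$.
If it gives a finite $p$, then $L\,g(Y,0)^p \le \sum_i (L/d_i)\,x_i^p$ for all $Y$, which is (a).
If it gives $p=\infty$, we obtain (b).
\end{proof}

\section{Related Work}

The closest work is the characterization of Edge PageRank by Kucharczuk, W\k{a}s and Skibski~\cite{KWS}, which builds on the one for nodes~\cite{WS-pagerank}.
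Their Lemma~5 bounds the decay factor by exchanging a two-edge path for a self-loop.
This can be seen as the exclusion of an amplifier that consists of one node.
Other axiomatizations concern PageRank without decay~\cite{AT,PV} and the four classic linear feedback centralities~\cite{WS-feedback}.
Each of them identifies particular linear measures.
We are not aware of an earlier result that derives a conservation law for the nonlinear class.

General recursions on a given network are studied as fixed-point centralities~\cite{Gao}, as implicit graph neural networks~\cite{Gu}, in small-gain theory~\cite{DRW} and in nonlinear Perron--Frobenius theory~\cite{LN}.
The conditions obtained there refer to the network at hand, whereas ours concerns one node and is necessary for the rule to work on all networks.
In argumentation, Mossakowski and Neuhaus~\cite{MN} proved that no well-behaved modular semantics based on sums converges on all bipolar graphs.

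The duality between impossible conversions and monotone quantities is classical.
It goes back to Tarski~\cite{Tarski}, and Fritz~\cite{Fritz-resource} developed it for ordered commutative monoids by means of the Hahn--Banach theorem.
Potentials play the role of Willems' storage functions~\cite{Willems}.
Lemma~\ref{lem:power} is close in spirit to Strassen's spectral theorem and its generalization~\cite{Strassen,Fritz-strassen}, and to the appearance of $\ell_p$ norms in catalytic majorization~\cite{AN}.
We claim no novelty for these techniques.
Our contribution is to show that Edge Swap makes them applicable to centrality measures, and to derive the theorems above.

\section{Conclusions}

We showed that Edge Swap, together with six axioms that do not prescribe how centralities combine, forces an $\ell_p$ conservation law at zero-weight nodes.
For regular rules, this law determines the decay factors that work on all graphs, except for one boundary value.
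Among admissible rules, the maximal ones are Edge PageRank and its power transforms.

Several questions remain open.
One is to find a simple criterion for the boundary value.
Another is whether a similar law holds on undirected graphs, where our wiring of amplifiers is not available.
Finally, it would be interesting to consider recursions that assign a vector to each edge, as graph neural networks do.

\end{document}
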